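Claude

*Autonomous unpublished manuscript*

*ON GOMORY'S ASYMPTOTIC THEOREM FOR INTEGER PROGRAMS: A PROOF BY SIFTING COLUMNS*

Let $P1$ be the linear program

$$\text{maximize } cx,\qquad Ax=b,\quad x\ge 0, \tag{1}$$

where $c$ is real, $b$ is an integer $m$-vector, and $A$ is an integer $m\times(m+n)$ matrix having the columns of the identity among its columns. Let $P2$ be the same problem with $x$ restricted to integer vectors. Denote their optimal values by $z_1(b)$ and $z_2(b)$.

Gomory<sup>1</sup> showed that when $b$ lies deep enough in the cone of an optimal basis, $P2$ is solved by adding a periodic correction to the solution of $P1$. We prove this theorem, with his constant, from the observation that a nonempty subset of a set of $D$ elements can be enlarged at most $D-1$ times. We first state the results and compare the argument with earlier ones.

Write $A=(B,N)$ with $B$ square and nonsingular, and split $x=(x_B,x_N)$ and $c=(c_B,c_N)$ to match. The columns of $B$ are $\alpha_1,\dots,\alpha_m$, and those of $N$ are $\alpha_{m+1},\dots,\alpha_{m+n}$. Throughout, $B$ is an optimal basis in the sense of the simplex method, that is,

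$$c^*=c_N-c_BB^{-1}N\le 0.$$

Let $K^B$ be the cone $B^{-1}b\ge0$. Let $K^B(d)$ consist of the points whose closed ball of radius $d$, in any fixed norm, lies in $K^B$. The letters $u,v,w,y$ always denote nonnegative integer $n$-vectors, $|y|$ is the sum of the components of $y$, and $e_j$ is the $j$th unit vector. A function of the integer vector $b$ is *periodic* if it is unchanged when any of $\alpha_1,\dots,\alpha_m$ is added to $b$.

**THEOREM 1** (Gomory). *Let $B$ be an optimal basis, $D=|\det B|$, and $l=\max_{i>m}\|\alpha_i\|$. There are periodic functions $\varphi^B(b)$ and $y^B(b)$, with $|y^B(b)|\le D-1$, such that for every integer $b\in K^B(l(D-1))$*

$$z_2(b)=z_1(b)+\varphi^B(b), \tag{2}$$

*and $P2$ has the optimal solution*

$$x(b)=\bigl(B^{-1}(b-Ny^B(b)),\ y^B(b)\bigr). \tag{3}$$

This comprises Theorems 1 and 2 of reference 1. The operation counts given there for computing $\varphi^B$ are a separate matter and are not treated here. Our method also shows that one collection of at most $D-1$ nonbasic columns, counted with repetition, serves for all these right-hand sides at once.

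**THEOREM 2.** *Under the hypotheses of Theorem 1, there is a vector $v$ with $|v|\le D-1$, independent of $b$, such that $y^B$ can be chosen with $y^B(b)\le v$ for every integer $b$.*

The original proof of Theorem 1 sets up a maximization problem over a finite group and takes, among its optimal solutions, one of least total. It then lists the columns used, finds two equal partial sums, and cancels the block between them. The shortest version known to us treats the group problem as a shortest-route problem on $D$ nodes,<sup>2, 3</sup> where the cancelled block is a circuit. Another route takes an optimal vertex of the corner polyhedron and shows that two congruent vectors below it would make it a midpoint.<sup>4</sup> Oertel, Paat, and Weismantel<sup>5</sup> separate the cancellation from the costs by applying it to minimal vectors.

Each of these arguments finds a coincidence inside a long solution and then exploits it. The proof below has no such step. It also needs no network, no minimal or vertex solution, and no existence argument for an auxiliary optimum, since its only maximum is over a finite set. Instead, the columns are sifted once, as one sifts a spanning list of vectors for a basis, and a column is kept if it reaches something new.

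The earlier proofs are already short, and the saving is in steps more than in lines. The elimination of $x_B$ and the estimate of $\|Ny\|$ are Gomory's, and statement (6) below also follows from his cancellation argument. Recursion (5) is Bellman's recursion for subset sums.<sup>6</sup> Counting its enlargements is a familiar device in the theory of zero-sum sequences and in algorithms for modular subset sum.<sup>7</sup> What we offer is its use to prove these theorems. We have not seen Theorem 2 stated, although for generic costs it can also be deduced from the known fact that optimal solutions form a set closed downward.<sup>8</sup>

We now give the proofs, beginning with three standard facts common to all treatments. For integer $m$-vectors, write $p\equiv q$ if $B^{-1}(p-q)$ is integral. A periodic function is then a function of the congruence class.

First, there are at most $D$ classes. Unimodular column operations preserve the congruence and make $B$ lower triangular, with positive diagonal entries $d_i$ whose product is $D$. Subtracting multiples of the columns in turn brings any $p$ into the box $0\le p_i<d_i$.

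Second, every class contains a vector $Nu$. Since $A$ contains the identity, any integer $b$ equals $Ax$ for some integer $x$. Since $DB^{-1}$ is integral, we may take for $u$ the remainders of the components of $x_N$ modulo $D$.

Third, substituting $x_B=B^{-1}(b-Nx_N)$ shows that every solution of $Ax=b$ satisfies

$$cx=c_BB^{-1}b+c^*x_N. \tag{4}$$

As $c^*\le0$, it follows that $z_1(b)=c_BB^{-1}b$ for $b\in K^B$.

Now let $S(u)$ be the set of classes of the vectors $Ny$ with $y\le u$.

**LEMMA.** *For every $u$ there is a $v\le u$ with $|v|\le D-1$ and $S(v)=S(u)$.*

*Proof:* The set $S(0)$ has one element, and

$$S(w+e_j)=S(w)\cup\bigl(S(w)+\alpha_{m+j}\bigr), \tag{5}$$

because a vector below $w+e_j$ either lies below $w$ or is $e_j$ plus a vector that does. Build $u$ from $0$ by adding unit vectors one at a time, and let $v$ be the sum of those that enlarge $S$. There are at most $D-1$ of them. By (5), each set is determined by the preceding set and the unit vector added, so omitting the steps that change nothing does not affect the outcome. Hence $S(v)=S(u)$. ∎

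To prove Theorem 1, let $Y(b)$ be the finite set of all $y$ with $|y|\le D-1$ and $Ny\equiv b$. If $Nu\equiv b$, the class of $b$ belongs to $S(u)=S(v)$. The lemma therefore gives

$$Nu\equiv b\quad\Longrightarrow\quad y\le u\ \text{ for some } y\in Y(b). \tag{6}$$

In particular $Y(b)$ is nonempty. It depends only on the class of $b$. For each class choose $y^B(b)\in Y(b)$ maximizing $c^*y$, and put $\varphi^B(b)=c^*y^B(b)$. Both functions are periodic. By (6) and $c^*\le0$,

$$c^*u\le\varphi^B(b)\quad\text{whenever } Nu\equiv b. \tag{7}$$

Let $b\in K^B(l(D-1))$. The vector (3) solves $Ax=b$, and it is integral because $Ny^B(b)\equiv b$. It is nonnegative because $\|Ny^B(b)\|\le l(D-1)$ places $b-Ny^B(b)$ in $K^B$. By (4), its value is $z_1(b)+\varphi^B(b)$. Every feasible integer $x$ has $Nx_N\equiv b$, so by (4) and (7) none has a greater value. Theorem 1 is proved. ∎

For Theorem 2 we repeat the sifting with a different set. Write $\varphi=\varphi^B$. Call $y$ *best* if $c^*y=\varphi(Ny)$, and let $T(w)$ be the set of classes of the vectors $Ny$ with $y\le w$ and $y$ best. Since $\varphi(0)=0$, the set $T(0)$ has one element. Identifying a vector $p$ with its class, we claim that

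$$T(w+e_j)=T(w)\cup\{\,p+\alpha_{m+j}:\ p\in T(w),\ \varphi(p+\alpha_{m+j})=\varphi(p)+c^*_j\,\}. \tag{8}$$

The right side is contained in the left, since for each such $p$, adding $e_j$ to a best vector for $p$ gives a best vector. Conversely, a best vector that lies below $w+e_j$ but not below $w$ has the form $y+e_j$ with $y\le w$. Putting $p=Ny$ and applying (7) to $y$ and to $y^B(p)+e_j$, we get

$$\varphi(p+\alpha_{m+j})=c^*y+c^*_j\le\varphi(p)+c^*_j\le\varphi(p+\alpha_{m+j}).$$

Equality holds throughout. Thus $y$ is best and $p$ satisfies both conditions in (8), which proves the claim.

So $T(w+e_j)$ contains $T(w)$ and is determined by $T(w)$ and $j$. These properties, with the one-element starting set, are all that the proof of the lemma used. Apply that proof to $u=(D-1,\dots,D-1)$. Every $y^B(b)$ is best and lies below $u$, so $T(u)$ contains every class. We obtain a $v$ with $|v|\le D-1$ such that every class has a best vector below $v$. This vector belongs to the corresponding $Y(b)$ and maximizes $c^*y$ there, so it may be taken as $y^B(b)$. Theorem 2 is proved. ∎

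In closing, we observe that (7) identifies $\varphi^B(b)$ with the value of Gomory's group problem, so his algorithm computes the function defined here. The depth of $b$ was used only to make (3) nonnegative. Formulas (2) and (3) therefore hold for every integer $b\in K^B$ for which $b-Ny^B(b)$ also lies in $K^B$.

<sup>1</sup> Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Nat. Acad. Sci. U.S.A.*, **53**, 260–265 (1965).

<sup>2</sup> Shapiro, J. F., "Dynamic programming algorithms for the integer programming problem—I: The integer programming problem viewed as a knapsack type problem," *Operations Res.*, **16**, 103–121 (1968).

<sup>3</sup> Hu, T. C., *Integer Programming and Network Flows* (Reading, Mass.: Addison-Wesley, 1969).

<sup>4</sup> Gomory, R. E., "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, **2**, 451–558 (1969).

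<sup>5</sup> Oertel, T., J. Paat, and R. Weismantel, "The distributions of functions related to parametric integer optimization," arXiv:1907.07960, Lemmas 3.2 and 3.3.

<sup>6</sup> Bellman, R., *Dynamic Programming* (Princeton, N. J.: Princeton University Press, 1957).

<sup>7</sup> Axiotis, K., A. Backurs, K. Bringmann, C. Jin, V. Nakos, C. Tzamos, and H. Wu, "Fast and simple modular subset sum," arXiv:2008.10577.

<sup>8</sup> Hoşten, S., and R. R. Thomas, "Gomory integer programs," arXiv:math/0106031, Section 2.
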